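# Exactness of the Zames–Falb Multipliers for Bounded Operators: A Universal Worst-Case Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a stable rational scalar continuous-time plant in feedback with a causal bounded operator that satisfies the Zames–Falb inequalities at every time lag. Khong and Su showed that a multiplier is sufficient for uniform stability over this class. Their necessity result concerns larger classes, defined by lags bounded away from zero and infinity. We close this gap, assuming that the loop is stable at the lower slope and well-posed for every constant gain in the slope interval. Firstly, we prove a lossless S-procedure for the full continuum of lags. Secondly, for slopes in $[a,b]$ with $0\le a<b<\infty$, we construct one time-invariant member of the class, independent of the plant, whose loop is stable if and only if a multiplier exists. Its closed-loop gain equals both the worst gain over all well-posed loops and the best Zames–Falb bound. The last two quantities also agree for $b=\infty$. Thirdly, we show that this operator has to be discontinuous: for slopes in $[0,1]$, there is a plant without a multiplier whose well-posed loops with $\mathcal L_2$-continuous members of the class are uniformly stable.

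## 1 Introduction

Absolute stability theory asks when the loop
$$u=d_1+y,\qquad x=d_2+Gu,\qquad y=\Delta x \tag{1}$$
is stable for a given linear time-invariant (LTI) system $G$ and every $\Delta$ in an uncertainty class. For static nonlinearities with slopes in $[a,b]$, the standard test is due to O'Shea [2] and to Zames and Falb [3]; see also [4,5]. It asks for $\epsilon>0$ and a kernel $z$ with $\|z\|_1\le1$, nonnegative unless the nonlinearity is odd, whose Fourier transform $Z$ satisfies
$$\operatorname{Re}\{(1-Z(j\omega))(G(j\omega)-b^{-1})(aG(j\omega)^*-1)\}\ge\epsilon\qquad\forall\omega\in\mathbb R. \tag{2}$$
The test uses only that a certain input-output correlation is largest at lag zero. It is natural to ask whether (2) is exact for the class of all causal bounded operators with that property.

Khong and Su [1] call this class $\mathbf\Delta_\infty$. Their main theorem states that (2) implies uniform stability over $\mathbf\Delta_\infty$. It also states that (2) follows from uniform stability over a larger class $\mathbf\Delta_\beta$, for which only the lags $1/\beta<|\tau|<\beta<\infty$ are constrained. The abstract of their journal article announces an equivalence. The revised arXiv version, which we follow, claims only these two implications.

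Subsequent work is in discrete time. Su, Seiler, Carrasco and Khong [7] obtained necessity for a set of signal pairs defined by finitely many constraints, and identified the passage to infinitely many as the main obstacle. Kharitenko and Scherer [8] proved exactness when $G$ is replaced by $G\otimes I_d$ and the static nonlinearity may have any dimension $d$. Kharitenko [9] then showed that the test is not necessary for scalar static nonlinearities, which disproves the discrete-time Carrasco conjecture. Converse theorems for a fixed integral quadratic constraint are given in [10].

This paper proves necessity over $\mathbf\Delta_\infty$ itself, with the scalar plant unchanged. The plant need only be stable with the gain $a$ and well-posed with the constant gains in $[a,b]$, and worst cases are taken over well-posed loops. The results go beyond an equivalence with uniform stability in three ways.

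- For $b<\infty$, uniformity can be dropped. Stability against a single time-invariant operator, the same for all plants, already forces (2) (Theorem 9).
- The Zames–Falb bound on the closed-loop gain is exact, also for $b=\infty$ (Theorems 9 and 13).
- For slopes in $[0,1]$, necessity fails if the operators are required to be continuous (Theorem 12).

The main difficulty is that duality produces signals. We need a causal operator that generates those signals and also obeys every inequality for every other input. No such operator is constructed in [1], and our proofs do not rely on that paper. We start from a gradient map in higher dimension, as in [8], and connect it to the scalar loop through causal filters that are almost self-adjoint. An energy-driven schedule turns this map into a constant gain before the filter error can accumulate. A short burst at the start of the input pays for the remaining error.

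Section 2 contains the S-procedure. Section 3 treats finite slopes, Section 4 treats $b=\infty$, and Section 5 concludes.

### Notation and Preliminaries

Signals are real unless stated otherwise, and signals on $[0,\infty)$ are extended by zero. The norm and inner product of $\mathcal L_2=\mathcal L_2(\mathbb R)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. We write $P_T$ for truncation to $(-\infty,T]$ and $(S_\tau f)(t)=f(t-\tau)$. The space $\mathcal L_{2e}$ consists of the locally square integrable signals on $[0,\infty)$, and $H^1$ is the Sobolev space. A causal operator on $\mathcal L_{2e}$ is *bounded* if $\|P_T\Delta x\|\le C\|P_Tx\|$ for all $x,T$. The stable proper real-rational functions form $\mathcal{RH}_\infty$.

The loop (1), denoted $[G,\Delta]$, is *well-posed* if each $d=(d_1,d_2)\in\mathcal L_{2e}$ yields a unique solution in $\mathcal L_{2e}$ that depends causally on $d$. Its gain $\|[G,\Delta]\|$ is the supremum of $\|P_T(u,x)\|/\|P_Td\|$. It is *stable* if it is well-posed with finite gain.

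Two cases are treated together.

- In the *general case*, $\mathcal U=\{S_\tau:\tau\in\mathbb R\}$ and $\mathcal Z=\{z\in\mathcal L_1:z\ge0,\ \|z\|_1\le1\}$.
- In the *odd case*, $\mathcal U=\{\pm S_\tau:\tau\in\mathbb R\}$ and $\mathcal Z=\{z\in\mathcal L_1:\|z\|_1\le1\}$.

"Condition (2)" means that (2) holds for some $z\in\mathcal Z$ and $\epsilon>0$.

A pair $(v,w)$ in a real Hilbert space on which $\mathcal U$ acts orthogonally is *admissible* if
$$\langle v,w\rangle\ge0\quad\text{and}\quad\langle Uv,w\rangle\le\langle v,w\rangle\quad\forall U\in\mathcal U.$$
In $\mathcal L_2$ the first inequality follows from the second by letting $\tau\to\infty$. For $0\le a<b\le\infty$ put $\bar x=x-b^{-1}y$ and $\bar y=y-ax$. The map $(x,y)\mapsto(\bar x,\bar y)$ is invertible.

**Definition.** $\mathbf\Delta^{[a,b]}$ is the set of causal bounded $\Delta$ such that $(\bar x,\bar y)$ is admissible whenever $x\in\mathcal L_2[0,\infty)$ and $y=\Delta x$. We let $\Gamma$ be the supremum of $\|[G,\Delta]\|$ over those $\Delta\in\mathbf\Delta^{[a,b]}$ for which the loop is well-posed.

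These are the classes $\mathbf\Delta^{[a,b]}_\infty$ and $\bar{\mathbf\Delta}^{[a,b]}_\infty$ of [1]. If all loops are well-posed, as assumed there, then $\Gamma<\infty$ is uniform stability. We assume only the following.

**Assumption A.** $G\in\mathcal{RH}_\infty$, the loop $[G,a]$ is stable, and $cG(\infty)\ne1$ for every real $c\in[a,b]$.

The *Zames–Falb bound* $\gamma_{\rm ZF}\in[0,\infty]$ is the infimum of all $\gamma>0$ for which some $\alpha\ge0$ and $z\in\mathcal Z$ satisfy
$$|u|^2+|x|^2-\gamma^2\big(|u-y|^2+|x-G(j\omega)u|^2\big)+\alpha\operatorname{Re}\{(1-Z(j\omega))\bar x\bar y^*\}\le0 \tag{3}$$
for all $\omega\in\mathbb R$ and $(u,x,y)\in\mathbb C^3$. Complex conjugation is always denoted by $^*$.

## 2 S-procedure lossless theorem

The first lemma is an error bound, which takes the place of a Slater condition. A similar correction of approximate data appears in [8].

**Lemma 1.** Let $V=\sup\{\langle k-v,w\rangle:k\in\{0\}\cup\mathcal Uv\}$. There is an admissible pair $(v',w')$ with $\|v-v'\|^2=\|w-w'\|^2\le V$.

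*Proof.* Let $K$ be the closed convex hull of $\{0\}\cup\mathcal Uv$. Let $v'$ be the projection of $v+w$ onto $K$, and put $w'=v+w-v'$. Then $\langle k-v',w'\rangle\le0$ for all $k\in K$. The choices $k=0$ and $k=Uv'$ give admissibility. The choice $k=v$ gives $\|v-v'\|^2\le\langle v'-v,w\rangle\le V$. ∎

**Theorem 2.** Let $\sigma(f)=\langle f,\Pi f\rangle$ on $\mathcal L_2(\mathbb R;\mathbb R^m)$, $m\ge2$. Here $\Pi$ is a real LTI operator whose symbol is Hermitian, continuous, and has a limit as $|\omega|\to\infty$. Suppose that, for some $c>0$, we have $\sigma(f)\le-c\|f\|^2$ whenever $(f_1,f_2)$ is admissible. Then there are $\alpha\ge0$ and $z\in\mathcal Z$ such that
$$\xi^*\Pi(j\omega)\xi+\alpha\operatorname{Re}\{(1-Z(j\omega))\xi_1\xi_2^*\}\le0\qquad\forall\omega\in\mathbb R,\ \xi\in\mathbb C^m.$$

*Proof.* Let $R_f(\tau)=\langle S_\tau f_1,f_2\rangle$, an element of $C_0(\mathbb R)$. Put $V(R)=\sup R-R(0)$ in the general case and $V(R)=\sup|R|-R(0)$ in the odd case. This functional is continuous and sublinear.

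By Lemma 1, every $f$ equals $f'+e$ with $(f_1',f_2')$ admissible and $\|e\|^2\le2V(R_f)$. Expanding $\sigma(f'+e)$ and using Young's inequality gives an $\alpha>0$ with
$$\sigma_1(f):=\sigma(f)+\tfrac c4\|f\|^2\le\alpha V(R_f)\qquad\forall f. \tag{4}$$

Let $\mathcal K$ be the closure of the cone $\{(\sigma_1(f),R_f)\}$ in $\mathbb R\times C_0(\mathbb R)$. To show that $\mathcal K$ is convex, we modify the shift argument of Megretski and Treil [6] so that it is uniform in the lag. Given $f$ and $g$, set
$$h=N^{-1/2}\sum_{i=1}^N\big(S_{2^{2i}T}f+S_{2^{2i+1}T}g\big).$$
The differences $2^i-2^k$, $i\ne k$, are distinct. Hence the cross terms of $R_h$ are translates of $C_0$ functions to distinct multiples of $T$, each with a factor $1/N$. As $T\to\infty$,
$$\sigma_1(h)\to\sigma_1(f)+\sigma_1(g),\qquad\limsup\|R_h-R_f-R_g\|_\infty\le(\|f\|+\|g\|)^2/N.$$
Letting $N\to\infty$ shows that $\mathcal K$ is closed under addition.

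By (4), $\mathcal K$ misses the open convex cone $\{(s,R):s>\alpha V(R)\}$, which contains $(1,0)$. Separation gives a bounded linear functional $\ell\le\alpha V$ with $\sigma_1(f)\le\ell(R_f)$ for all $f$. The functional $R\mapsto\ell(R)/\alpha+R(0)$ is dominated by $\sup R$, respectively $\sup|R|$. It is therefore given by a measure $\zeta$ of total variation at most one, nonnegative in the general case. By Parseval's theorem and continuity,
$$\xi^*\Pi(j\omega)\xi+\tfrac c4|\xi|^2+\alpha\operatorname{Re}\{(1-\hat\zeta(\omega))\xi_1\xi_2^*\}\le0\qquad\forall\omega,\xi. \tag{5}$$

It remains to replace $\zeta$ by an integrable kernel. Write $1-\hat\zeta=m_0-\hat\zeta_1$, where $\zeta_1$ has no atom at $0$ and has total variation at most $m_0$. The mean of $\hat\zeta_1$ over $[\Omega,2\Omega]$ tends to zero as $\Omega\to\infty$. Averaging (5) shows that the desired inequality holds with the constant multiplier $m_0$ for all $|\omega|\ge\Omega_0$, for some $\Omega_0$.

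Now use the multiplier $m_0-\hat\zeta_1(\omega)/(1+\delta^2\omega^2)$. For $|\omega|\ge\Omega_0$ it is a convex combination of two valid multipliers. For $|\omega|\le\Omega_0$ it is valid when $\delta$ is small, by the margin in (5). It has the form $m_0(1-Z)$ with $z\in\mathcal Z$, and $m_0$ can be absorbed into $\alpha$. ∎

## 3 Robust stability against slope-restricted uncertainty

### 3.1 Nonlinear dynamic uncertainty

We begin with sufficiency, which also covers $b=\infty$. The proof uses the factorization of [3] and a truncation argument in the spirit of Seiler [11]. It needs no homotopy of well-posed loops.

**Lemma 3.** Under Assumption A, condition (2) holds if and only if $\gamma_{\rm ZF}<\infty$. Moreover, $\Gamma\le\gamma_{\rm ZF}$.

*Proof.* Setting $(u,x,y)=(1,G(j\omega),1)$ in (3) gives (2). Conversely, let $d_1=u-y$ and $d_2=x-G(j\omega)u$. By (2), the real part in (3) is at most $-\epsilon|y|^2+C|y||d|+C|d|^2$. Also $|u|^2+|x|^2\le C(|y|^2+|d|^2)$. So (3) holds if first $\alpha$ and then $\gamma$ is large.

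Let $\Delta\in\mathbf\Delta^{[a,b]}$, and let $\mathbf Z$ denote convolution with $z\in\mathcal Z$. Integrating the defining inequalities against $|z|$ gives
$$\langle(1-\mathbf Z)\bar x,\bar y\rangle\ge0\qquad\forall x\in\mathcal L_2[0,\infty),\ y=\Delta x. \tag{6}$$
Suppose that (3) holds. We first show that $d\in\mathcal L_2$ forces every solution of (1) into $\mathcal L_2$. For this step we may scale $z$ in (2) so that $\|z\|_1<1$. Then $\log(1-Z)$ is the transform of an integrable function. Splitting that function at $t=0$ and exponentiating gives $1-Z=M_1M_2^*$, where $M_1,M_2$ and their inverses are causal and bounded.

Put $p=M_1\bar x$ and $r=M_2\bar y$. Define $(x^\circ,y^\circ)\in\mathcal L_2$ by $M_1\bar x^\circ=P_Tp$ and $M_2\bar y^\circ=P_Tr$. This pair agrees with $(x,y)$ on $[0,T]$, so $\eta=\Delta x^\circ-y^\circ$ vanishes there. Applying (6) to the input $x^\circ$ gives
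$$0\le\langle P_Tp-b^{-1}M_1\eta,\,P_Tr+M_2\eta\rangle=\langle P_Tp,P_Tr\rangle-b^{-1}\langle(1-\mathbf Z)\eta,\eta\rangle\le\langle P_Tp,P_Tr\rangle.$$

The loop equations give $p=\Phi r+\Psi d$, where $\Psi$ and
$$\Phi=M_1(G-b^{-1})(1-aG)^{-1}M_2^{-1}$$
are causal and bounded. By (2), $\operatorname{Re}\Phi\le-\epsilon'<0$ on the imaginary axis. Hence $\epsilon'\|P_Tr\|\le\|\Psi\|\|d\|$ for all $T$, and all loop signals are in $\mathcal L_2$.

Integrating (3) and using (6) now gives $\|(u,x)\|\le\gamma\|d\|$. For a well-posed loop, apply this to $P_Td$ and use causality. ∎

For the rest of this section $b<\infty$. Write
$$y=c_0x+c_1n,\qquad c_0=\tfrac{a+b}2,\quad c_1=\tfrac{b-a}2.$$
Then $\bar x$ and $\bar y$ are positive multiples of $x-n$ and $x+n$. With $D=I-U$,
$$2\langle D(x-n),x+n\rangle=\|Dx\|^2-\|Dn\|^2+2\langle Dx,n+Un\rangle.$$
Replacing $U$ by $U^{-1}$ changes only the sign of the last term. Admissibility in $\mathcal L_2$ is therefore equivalent to
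$$q_U(x,n):=\|Dn\|^2+2|\langle Dx,n+Un\rangle|\le\|Dx\|^2 \tag{7}$$
for all $U=\pm S_\tau\in\mathcal U$ with $\tau>0$. Note that $q_U(x,\rho n)\le\rho\,q_U(x,n)$ for $0\le\rho\le1$.

**A gradient map and two filters.** Let $\mathcal T$ be the space of real trigonometric polynomials with frequencies $\omega_i=2\pi i/P$, $|i|\le J$. Give it the mean-square norm $|\cdot|$. The functions $e_i(t)=e^{j\omega_it}$ form an orthonormal basis of its complexification.

Fix $x_0,n_0\in\mathcal T$ such that $v=(x_0-n_0)/2$ and $w=(x_0+n_0)/2$ form an admissible pair. Let $K$ be the convex hull of $\{0\}\cup\mathcal Uv$, and define
$$g(\xi)=\operatorname{dist}(\xi,K)^2-\tfrac12|\xi|^2,\qquad\nabla g(\xi)=\xi-2\operatorname{Proj}_K\xi.$$
The map $\nabla g$ is nonexpansive, $\nabla g(0)=0$, and $|g(\xi)|\le|\xi|^2/2$. In the odd case $g$ is even. Admissibility means that $\operatorname{Proj}_Kx_0=v$. Since $K$ is shift invariant, $\nabla g(S_\tau x_0)=S_\tau n_0$ for all $\tau$.

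For a positive integer $M$ define
$$\varphi(s)=\frac1M\sum_{m=1}^M\frac1{1+2^ms},\qquad L(s)=\nu\sum_i\varphi(s-j\omega_i)e_i,\qquad L^\sharp(s)=\nu\sum_i\varphi(s-j\omega_i)e_i^*,$$
where $\nu>0$ is chosen so that $\|L\|=\|L^\sharp\|=1$. Both filters are real, stable and strictly proper. The filter $L$ maps scalar signals to $\mathcal T$-valued signals, and $L^\sharp$ maps back. The adjoint $L^*$ is anticausal.

**Lemma 4.** As $M\to\infty$, $\|L^\sharp-L^*\|\to0$, and the steady-state response of $x\mapsto L^\sharp\nabla g(Lx)$ to $x_0$ tends to $n_0$ in mean square.

*Proof.* We have $\varphi(0)=1$, $|\varphi(j\omega)|\le\min\{1,(M|\omega|)^{-1}\}$, and
$$|\operatorname{Im}\varphi(j\omega)|\le\frac1M\sum_m\min\{2^m|\omega|,(2^m|\omega|)^{-1}\}\le\frac4M.$$
Hence $\nu\to1$, $L(j\omega_i)\to e_i$, and $\|L^\sharp-L^*\|\le8\nu\sqrt{2J+1}/M$. The steady-state response of $L$ to $x_0$ thus tends uniformly to $t\mapsto S_{-t}x_0$. The map $\nabla g$ sends this signal to $t\mapsto S_{-t}n_0$, whose steady-state image under $L^\sharp$ is $\nu n_0$. Finally, $\nabla g$ and $L^\sharp$ are nonexpansive. ∎

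**The schedule.** Fix $0<\kappa\le1/100$ and $T>0$. For an input $x$, put $X=(x,Lx)$ and
$$E(t)=T+\int_{-\infty}^t|X|^2,\qquad\theta(t)=1-\int_{-\infty}^t\lambda x^2,\qquad k(t)=\int_{-\infty}^t2\lambda\,g(Lx). \tag{8}$$
Here $\lambda=\kappa/E$ until the first time $t_*\le\infty$ at which $\theta=0$, and $\lambda=0$ afterwards. Thus $\lambda$ and $\theta$ are nonnegative and nonincreasing.

Since $L$ is a causal contraction, $\int m|L\xi|^2\le\int m\xi^2$ for every bounded nonincreasing weight $m\ge0$. This gives $|k|\le1-\theta$ and $\kappa\log(E(t_*)/T)=\int\lambda|X|^2\le2$. Consequently, with $\psi=\theta\nabla g(Lx)$,
$$|k|+\theta\le1,\qquad\|P_{t_*}x\|\le\sqrt T\,e^{1/\kappa},\qquad\|\psi\|\le\sqrt T\,e^{1/\kappa}. \tag{9}$$

In the next three lemmas, $x\in\mathcal L_2[0,\infty)$ and $U=\pm S_\tau\in\mathcal U$ with $\tau>0$. Write $X_\tau=S_\tau X$ and $\Lambda(t)=\log(E(t)/E(t-\tau))$. Note that $\|DX\|^2\le2\|Dx\|^2$. The first of the three is a Hardy inequality in the energy variable.

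**Lemma 5.** $\|\Lambda X_\tau\|\le6\|DX\|$.

*Proof.* Let $\delta=\big||X|-|X_\tau|\big|\le|DX|$. Put $B(t)=E(t-\tau)$ and $A(t)=\int_0^t|X_\tau|\delta$. Then $B'=|X_\tau|^2$ and $E-B\le2A+\|\delta\|^2$. Therefore
$$0\le\Lambda\le2A/B+\log(1+\|\delta\|^2/B).$$
Integration by parts gives $\int(A/B)^2B'\le2\int(A/B)|X_\tau|\delta$, so $\int(A/B)^2B'\le4\|\delta\|^2$. Also
$$\int\log^2(1+\|\delta\|^2/B)\,B'\le\|\delta\|^2\int_0^\infty\log^2(1+1/s)\,ds=\tfrac{\pi^2}3\|\delta\|^2.$$
The claim follows because $4+\pi/\sqrt3<6$. ∎

The next lemma shows that the time variation in (8) costs only a small multiple of $\|Dx\|^2$, at all lags simultaneously.

**Lemma 6.** The noncausal output $n^\circ=kx+L^*\psi$ satisfies
$$\|Dn^\circ\|\le(1+12\kappa)\|Dx\|,\qquad q_U(x,n^\circ)\le(1+102\kappa)\|Dx\|^2.$$

*Proof.* Freeze the functions $k$ and $\theta$ generated by $x$, and define on $\mathcal L_2$
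$$F(\xi)=\int\big(\tfrac12k\xi^2+\theta\,g(L\xi)\big)\,dt.$$
Then $n^\circ=\nabla F(x)$. By (9) and the weighted contraction property,
$$|F(\xi+\eta)-F(\xi)-\langle\nabla F(\xi),\eta\rangle|\le\tfrac12\int(|k|+\theta)\eta^2\le\tfrac12\|\eta\|^2.$$
For $p=\nabla F(\xi)$ and $p'=\nabla F(\xi')$, this implies the interpolation inequality of [12],
$$\|p-p'\|^2+\big|4F(\xi)-4F(\xi')-2\langle\xi-\xi',p+p'\rangle\big|\le\|\xi-\xi'\|^2. \tag{10}$$
To verify it, compare the lower quadratic bound based at $\xi$ with the upper one based at $\xi'$, at the point $(\xi+\xi'+p-p')/2$. Then exchange $\xi$ and $\xi'$.

We shall apply (10) to $x$ and $Ux$, which requires two estimates.

*The gradients.* Let
$$c=\nabla F(Ux)-Un^\circ=(k-S_\tau k)Ux+L^*\big((\theta-S_\tau\theta)\nabla g(LUx)\big).$$
Both $|k-S_\tau k|$ and $|\theta-S_\tau\theta|$ are at most $\kappa\Lambda$. By Lemma 5,
$$\|c\|\le\sqrt2\,\kappa\|\Lambda X_\tau\|\le12\kappa\|Dx\|. \tag{11}$$

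*The values.* Put $h=(x^2,2g(Lx))$ and $m=|X|^2$, so that $|h|\le m$. Write $h\wedge h'=h_1h_2'-h_2h_1'$. Let $\iint$ denote integration over $t<s<t+\tau$. By (8),
$$I_1:=2F(Ux)-2F(x)=\iint\lambda(s)\,h(t)\wedge h(s).$$
Define also
$$I_2=\iint\lambda(t+\tau)\,h(t)\wedge h(s),\qquad H(t)=\int_{t-\tau}^th,\qquad W(t)=\int_{t-\tau}^tm.$$
Fubini's theorem and antisymmetry give
$$I_1+I_2=\int\lambda\,H\wedge(h-S_\tau h).$$
Since $\lambda$ is nonincreasing,
$$|I_1-I_2|\le\iint(\lambda(s)-\lambda(t+\tau))\,m(t)m(s)=\int\lambda W(m-S_\tau m).$$
Both $|h-S_\tau h|$ and $|m-S_\tau m|$ are at most $(|X|+|X_\tau|)|DX|\le(2|X_\tau|+|DX|)|DX|$. Moreover, $|H|\le W$ and $\lambda W\le\kappa\min\{1,\Lambda\}$. Lemma 5 therefore yields
$$|I_1|\le\kappa\big(2\|\Lambda X_\tau\|\|DX\|+\|DX\|^2\big)\le13\kappa\|DX\|^2\le26\kappa\|Dx\|^2.$$

Now (10) gives $\|Dn^\circ-c\|\le\|Dx\|$ and
$$\|Dn^\circ-c\|^2+2|\langle Dx,n^\circ+Un^\circ+c\rangle|\le(1+52\kappa)\|Dx\|^2.$$
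By (11), removing $c$ costs at most $(48\kappa+144\kappa^2)\|Dx\|^2$. Both claims follow. ∎

**The causal version.** For $0<\ell\le1$ define the *burst*
$$r(t)=(\kappa T/2)^{1/2}(\ell t)^{-1/4}\quad(0<t\le\ell),\qquad r=0\text{ elsewhere}.$$
It satisfies $\|P_\tau r\|^2=\kappa T\sqrt{\tau/\ell}$ for $0\le\tau\le\ell$. For inputs with $P_\ell x=r$, define the causal output
$$n=\rho\tilde n,\qquad\tilde n=(I-P_\ell)\big(kx+P_{t_*}L^\sharp\psi\big),\qquad\rho=(1+111\kappa)^{-1}. \tag{12}$$
For these inputs $t_*>\ell$, because $1-\theta(\ell)\le\kappa^2$.

**Lemma 7.** Suppose that $\|L^\sharp-L^*\|\le\frac12\kappa^{3/2}e^{-1/\kappa}$. For all sufficiently small $\ell$, the output (12) satisfies (7) for every $U$ and every $x\in\mathcal L_2[0,\infty)$ with $P_\ell x=r$.

*Proof.* Constants $C$ may depend on $\kappa$, $T$ and the filters, but not on $\ell$, $x$ or $U$. Since $L^*\psi$ vanishes after $t_*$,
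$$e:=\tilde n-n^\circ=P_{t_*}(L^\sharp-L^*)\psi-P_\ell(kr+L^\sharp\psi).$$
By (9) and strict properness, $(L^\sharp-L^*)\psi$ and $L^\sharp\psi$ have $H^1$ norm at most $C$. On $[0,\ell]$ we have $|Lx|\le C$, hence $|k'|\le C$ and $|k|\le Ct$. Since $|r'|=r/(4t)$, it follows that $|(kr)'|\le Cr$. So $kr$ has norm at most $C$ in $H^1(-\infty,\ell)$.

Thus $e$ is a sum of two truncated $H^1$ functions of bounded norm, and
$$\|e-S_\tau e\|\le C\sqrt\tau\quad(\tau\le1),\qquad\|e\|\le\tfrac12\kappa\sqrt{\kappa T}+C\sqrt\ell\le\kappa\sqrt{\kappa T}$$
for small $\ell$. We claim that
$$\|De\|\le2\kappa\|Dx\|,\qquad|\langle Dx,e+Ue\rangle|\le2\kappa\|Dx\|^2. \tag{13}$$

If $\tau\ge\ell$ or $U=-S_\tau$, then $Dx\ge r$ on $[0,\ell]$. Hence $\|Dx\|^2\ge\kappa T$ and $\|e\|\le\kappa\|Dx\|$, which gives (13).

Otherwise $U=S_\tau$ with $\tau<\ell$. Then $Dx=r$ on $[0,\tau]$, so $\|Dx\|^2\ge\kappa T\sqrt{\tau/\ell}$. Therefore
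$$\|De\|\le C\sqrt\ell\,\|Dx\|^2\qquad\text{and}\qquad\|De\|^2\le C\ell\,\|Dx\|^2.$$
As $D$ is causal and $e$ vanishes after $t_*$, we have $\langle Dx,e\rangle=\langle P_{t_*}x,D^*e\rangle$. Using $e+Ue=2e-De$ and (9),
$$|\langle Dx,e+Ue\rangle|\le(2\|P_{t_*}x\|+\|Dx\|)\|De\|\le C\sqrt\ell\,\|Dx\|^2.$$
This proves (13) for small $\ell$.

Lemma 6 and (13) give $q_U(x,\tilde n)\le(1+111\kappa)\|Dx\|^2$. The factor $\rho$ then gives (7). ∎

Countably many of these maps can be assembled into one operator.

**Lemma 8.** There is a time-invariant $\Delta_\star\in\mathbf\Delta^{[a,b]}$ with the following properties.

(a) Let $\mathcal T$ have integer period, let $x_0,y_0\in\mathcal T$ with $(\bar x_0,\bar y_0)$ admissible, and let $\delta>0$. Then there are $T\ge1/\delta$ and $x\in\mathcal L_2[0,\infty)$ with
$$\int_0^T\big(|x-x_0|^2+|\Delta_\star x-y_0|^2\big)\,dt\le\delta T.$$

(b) The loop $[G,\Delta_\star]$ is well-posed for every $G$ satisfying Assumption A.

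*Proof.* Fix one pair $(x_0,y_0)$ and the corresponding $n_0$. Let $x$ equal $r$ on $(0,\ell]$, $x_0$ on $(\ell,T]$, and zero elsewhere. Then $\|x\|^2=O(T)$, and so $|k|\le1-\theta=O(\kappa)$. In particular $t_*=\infty$ for small $\kappa$. The constants here depend only on $x_0$.

The maps $L$, $L^\sharp$ and $\nabla g$ are nonexpansive. Hence, in $\mathcal L_2[0,T]$, both $x-x_0$ and the difference between (12) and the response of $L^\sharp\nabla g(L\,\cdot)$ to $x_0$ have norm $O(\sqrt{\kappa T}+1)$. Choose first $\kappa$ small, then $M$ large, then $T$ large enough to make the transients negligible, and finally $\ell$ small. By Lemmas 4 and 7, the map (12) then achieves the accuracy in (a) and satisfies (7).

Make such a choice for each integer period, each degree, each pair in a countable dense set of admissible pairs, and each $\delta=1,\frac12,\frac13,\dots$. Enumerate the resulting maps. By decreasing their parameters $\ell_i$, we may assume that the bursts $r_i$ have distinct coefficients in front of $t^{-1/4}$. Then no signal begins with two different bursts.

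For $x\ne0$ let $t_0=\sup\{t:P_tx=0\}$. If $S_{-t_0}x$ begins with $r_i$, let $n$ be the output of the $i$th map for this input, shifted by $t_0$. For all other inputs let $n=0$. Define $\Delta_\star x=c_0x+c_1n$.

This operator is time-invariant. It is causal, because $n=0$ until a burst has been completed. It is bounded, because $\|P_tn\|\le2\|P_tx\|$. It satisfies (7) by Lemma 7. Property (a) follows by density.

For (b), first solve the linear loop with gain $c_0$. Any solution of (1) agrees with this linear solution until its burst is completed, or forever if it has none. So the linear solution determines, causally, whether and when one of the maps (12) is activated.

After activation, the coefficient of $x$ in the algebraic loop is $1-G(\infty)(c_0+c_1\rho k)$. By Assumption A and $|k|\le1$, it is bounded away from zero. Eliminating $x$ leaves a differential equation for $E,\theta,k$ and the states of $G,L,L^\sharp$. Its right-hand side is locally Lipschitz in the state, with a modulus that is locally integrable in time. It therefore has a unique Carathéodory solution. The filter and plant states obey a linear growth bound, so there is no finite escape time. After $t_*$ the loop is linear, with a constant gain in $[a,b]$. ∎

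We can now state the main result.

**Theorem 9.** Let $0\le a<b<\infty$, in either the general or the odd case. The time-invariant operator $\Delta_\star\in\mathbf\Delta^{[a,b]}$ of Lemma 8 does not depend on the plant. For every $G$ satisfying Assumption A,
$$\|[G,\Delta_\star]\|=\Gamma=\gamma_{\rm ZF}\in[0,\infty].$$
In particular, the following are equivalent:

1. condition (2) holds;
2. the well-posed loops $[G,\Delta]$ with $\Delta\in\mathbf\Delta^{[a,b]}$ are uniformly stable;
3. each of these loops is stable;
4. the loop $[G,\Delta_\star]$ is stable.

*Proof.* Lemmas 3 and 8(b) give $\|[G,\Delta_\star]\|\le\Gamma\le\gamma_{\rm ZF}$. Suppose that $\|[G,\Delta_\star]\|\le\gamma<\infty$, and put
$$\sigma_\gamma(u,x,y)=\|u\|^2+\|x\|^2-\gamma^2\big(\|u-y\|^2+\|x-Gu\|^2\big).$$
We claim that
$$\sigma_\gamma(u,x,y)\le0\quad\text{for all }u,x,y\in\mathcal L_2\text{ with }(\bar x,\bar y)\text{ admissible}. \tag{14}$$

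First let $u_0,x_0,y_0\in\mathcal T$, where $\mathcal T$ has integer period and $(\bar x_0,\bar y_0)$ is admissible. Take $x$ and $T$ from Lemma 8(a). Put $y=\Delta_\star x$, and $u=u_0$ on $[0,\infty)$. These signals solve (1) for $d=(u-y,\,x-Gu)$. Divide $\|P_T(u,x)\|^2\le\gamma^2\|P_Td\|^2$ by $T$ and let $\delta\to0$. This gives the periodic version of (14), with norms taken over one period and $G$ in steady state.

Now take a triple as in (14), and approximate it within $\eta$ by a compactly supported triple. The quantity $V$ of Lemma 1 for the approximating pair is $O(\eta)$. Periodize the triple with a large integer period $P$. The correlation over one period equals the original correlation at all lags $|\tau|\le P/2$, so $V$ is unchanged. The periodic value of $\sigma_\gamma$ converges to the original value as $P\to\infty$, since the impulse response of $G$ decays exponentially.

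Truncating the Fourier series changes these quantities by an arbitrarily small amount. Lemma 1, applied in the resulting space $\mathcal T$, restores admissibility with a perturbation $O(\sqrt\eta)$. Hence $\sigma_\gamma(u,x,y)\le O(\sqrt\eta)$, which proves (14).

On the set in (14), the norm of $(u,x,y)$ is at most a constant times that of $(u-y,\,x-Gu)$. Thus, for any $\gamma'>\gamma$, the form $\sigma_{\gamma'}$ satisfies the hypothesis of Theorem 2 in the variables $f=(\bar x,\bar y,u)$. That theorem gives (3) at level $\gamma'$. Hence $\gamma_{\rm ZF}\le\gamma$, and the three quantities coincide. The equivalences follow from Lemma 3. ∎

### 3.2 Continuous uncertainty

The operator $\Delta_\star$ is discontinuous, since it tests for an exact burst. We now show that no continuous operator can take its place. Here $a=0$, $b=1$, and $n=2\Delta x-x$. Continuity means continuity as a map on $\mathcal L_2[0,\infty)$. Continuous members of the class turn out to satisfy an additional quadratic constraint.

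**Lemma 10.** Let $\Delta\in\mathbf\Delta^{[0,1]}$ be continuous. Let $\xi_i\in H^1(\mathbb R)$ be finitely many functions with $\|\xi_i\|=1$, supported in nonoverlapping subintervals of $[0,T]$. Put $\eta_i=\xi_i'/\|\xi_i'\|$. Then, for every input $x$,
$$\sum_i\big(\langle x,\xi_i\rangle^2+\langle n,\eta_i\rangle^2\big)\le2\|P_Tx\|^2-\|P_Tn\|^2.$$

*Proof.* Write $n[f]=2\Delta f-f$. For an input $f\in H^1(\mathbb R)$, dividing (7) with $U=S_\tau$ by $\tau$ and letting $\tau\to0$ gives $\langle f',n[f]\rangle=0$.

Let $\xi\in H^1(\mathbb R)$ be supported in $[t_1,t_2]$, and let $f\in C_c^\infty(0,t_1)$. Apply the last identity to $f+\xi$ and to $f$, and subtract. By causality,
$$\langle\xi',n[f+\xi]\rangle=0. \tag{15}$$
By continuity, (15) holds for every $f\in\mathcal L_2[0,t_1]$.

Let $\tilde x=\sum\beta_i\xi_i$ with all $\beta_i\ne0$, and apply the input
$$P_Tx+\sum_{i=1}^R\Big(1-\frac{i-1}R\Big)S_{iT}\tilde x.$$
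Let $\tilde n$ be the corresponding output on $[T,2T]$, shifted back to $[0,T]$. By causality it does not depend on $R$. By causality and (15), it is orthogonal to every $\eta_i$. Inequality (7) with $U=S_T$ gives
$$\|P_Tn\|^2+\|\tilde n-P_Tn\|^2\le\|P_Tx\|^2+\|\tilde x-P_Tx\|^2+\|\tilde x\|^2/R.$$
By Bessel's inequality, $\|\tilde n-P_Tn\|^2\ge\sum\langle n,\eta_i\rangle^2$. Now let $R\to\infty$ and $\beta_i\to\langle x,\xi_i\rangle$. ∎

The counterexample uses a sparse set of frequencies with random signs. Both devices are classical [14,15].

**Lemma 11.** There is an absolute constant $c>0$ with the following property. For every $\varepsilon\in(0,1)$ there are a finite set $\mathcal M$ of positive integers, signs $s_m$ and probability weights $\mu_m$ such that:

(a) for all $\tau$,
$$\Big|\sum\mu_ms_me^{jm\tau}\Big|\le\frac\varepsilon2\Big(1-\Big|\sum\mu_me^{jm\tau}\Big|\Big);$$

(b) for all complex $A_m$, the polynomials $N=\sum A_me^{jmt}$ and $Y=\sum s_mA_me^{jmt}$ satisfy
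$$\frac1{2\pi}\int_0^{2\pi}|N^2+Y^2|\,dt\ge c\sum|A_m|^2.$$

*Proof.* Choose positive multiples $m_1,\dots,m_J$ of $5$ such that every sum of four of them, with repetitions allowed, determines its summands. A greedy choice gives $m_i=O(J^7)$. For large $J$ there are signs $\varsigma_i$ with
$$\sup_\tau\Big|\sum\varsigma_ie^{jm_i\tau}\Big|\le\varepsilon J/2.$$
Indeed, it suffices to check the bound $\varepsilon J/4$ at $O(J^7/\varepsilon)$ grid points. By Hoeffding's inequality, random signs fail at a given point with probability exponentially small in $J$.

Let $\mathcal M=\{m_i+l:1\le i\le J,\ l=0,1,2\}$. Give $m_i+l$ the sign $(-1)^l\varsigma_i$ and the weight $\binom2l/(4J)$. The left side of (a) is then at most $(\varepsilon/2)\sin^2(\tau/2)$, while $|\sum\mu_me^{jm\tau}|\le\cos^2(\tau/2)$. This proves (a).

For (b), use normalized $L^p$ norms on the circle, and let $C$ denote absolute constants. Write $N=\sum_le^{jlt}N_l$ and $Y=\sum_l(-1)^le^{jlt}Y_l$, where $N_l,Y_l$ have frequencies among the $m_i$. Uniqueness of fourfold sums gives $\|N_l\|_8^8\le24\|N_l\|_2^8$, and likewise for $Y_l$. Hence $\|N^2+Y^2\|_4\le C\|N\|_2^2$.

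Split $N_l=N_l^++N_l^-$ according to the signs $\varsigma_i$. Then $N_l^2+Y_l^2=2(N_l^+)^2+2(N_l^-)^2$, and the two squares have disjoint spectra. So $\|N_l^2+Y_l^2\|_2\ge\|N_l\|_2^2$.

The parts of $N^2+Y^2$ with frequencies congruent to $0$, $4$ and $2$ modulo $5$ are, up to unimodular factors,
$$N_0^2+Y_0^2,\qquad N_2^2+Y_2^2,\qquad N_1^2+Y_1^2+2(N_0N_2+Y_0Y_2).$$
The first two control $\|N_0\|_2^2$ and $\|N_2\|_2^2$. The cross term in the third has $L^2$ norm at most $C(\|N_0\|_2^2+\|N_2\|_2^2)$, so the third then controls $\|N_1\|_2^2$. Thus $\|N\|_2^2\le C\|N^2+Y^2\|_2$. Hölder's inequality $\|f\|_2^3\le\|f\|_1\|f\|_4^2$ completes the proof. ∎

**Theorem 12.** Let $a=0$ and $b=1$. There is a strictly proper $G\in\mathcal{RH}_\infty$ for which (2) fails, even with signed kernels, but for which the well-posed loops with continuous $\Delta\in\mathbf\Delta^{[0,1]}$ are uniformly stable.

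*Proof.* We choose $\varepsilon$ small in terms of $c$, then the data of Lemma 11, then a large integer $Q$, and finally a small $p>0$. Put $\omega_m=Q^2+m$ and
$$H(s)=\sum_{m\in\mathcal M}\Big(\frac{h_mp}{s+p-j\omega_m}+\frac{h_m^*p}{s+p+j\omega_m}\Big).$$
Choose the $h_m$ so that $H(j\omega_m)=j(1+\varepsilon)s_m$ for all $m$. This real-linear system tends to the identity as $p\to0$. It is therefore solvable for small $p$, and $h_m\to j(1+\varepsilon)s_m$.

On the closed right half-plane, $H$ differs by $O(p)$ from the term with the nearest pole. Hence $\operatorname{Re}H\ge-(1+\varepsilon)/2-O(p)>-1$ there. So $G=2H/(1+H)$ is stable and strictly proper.

*There is no multiplier.* We use a dual certificate of the kind studied in [13]. Condition (2) would imply $\operatorname{Re}\{(1-Z)(H-1)(H^*+1)\}<0$ at every frequency. At $\omega_m$,
$$(H-1)(H^*+1)=A+jBs_m,\qquad A=2\varepsilon+\varepsilon^2,\quad B=2+2\varepsilon.$$
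Since $A/B\ge\varepsilon/2$, Lemma 11(a) gives
$$\sum_m\mu_m\operatorname{Re}\{(1\mp e^{-j\omega_m\tau})(A+jBs_m)\}\ge0\qquad\forall\tau.$$
Integrate this against $|z(\tau)|$, with the sign matching that of $z(\tau)$, and add $(1-\|z\|_1)A$. The result is $\sum\mu_m\operatorname{Re}\{(1-Z(j\omega_m))(A+jBs_m)\}\ge0$, a contradiction.

*Uniform stability.* The loop equations give $x=Hn+\tilde d$, where $\tilde d=(1+H)(d_2+Gd_1)$. Admissibility and causality give $\|P_Tn\|\le\|P_Tx\|$. It therefore suffices to rule out $\|P_T\tilde d\|<\varepsilon\|P_Tx\|$.

Suppose this occurs. From now on $x,n$ denote the truncated signals, divided by $\|P_Tx\|$. This is harmless because the inequalities used below are homogeneous. The constants in $O(\cdot)$ are now absolute.

For $\omega\ge0$ let $\omega_m$ be the nearest resonance, and put $\chi=p/(p+j(\omega-\omega_m))$. Extend $|\chi|$ evenly. For small $p$ we have $|H(j\omega)-js_m\chi|\le2\varepsilon$, so $\|H\|\le1+2\varepsilon$. Since $\|n\|\le1$ and $\|P_THn\|\ge1-\varepsilon$, it follows that
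$$\|n\|\ge1-3\varepsilon,\qquad\|x-Hn\|=O(\sqrt\varepsilon),\qquad\frac1{2\pi}\int(1-|\chi|^2)|\hat n|^2\le(1+2\varepsilon)^2-(1-\varepsilon)^2\le7\varepsilon.$$
Now $|1-\chi|^2=1-|\chi|^2$, and this is at least $1/2$ when $|\omega-\omega_m|\ge p$. So there are complex signals $A_m(t)$, with spectra in $[-p,p]$ and $\sum\|A_m\|^2=1-O(\varepsilon)$, such that
$$\big\|n-\sqrt2\operatorname{Re}(Ne^{jQ^2t})\big\|+\big\|x-\sqrt2\operatorname{Re}(jYe^{jQ^2t})\big\|=O(\sqrt\varepsilon). \tag{16}$$
Here $N=\sum A_m(t)e^{jmt}$ and $Y=\sum s_mA_m(t)e^{jmt}$.

Replace each $A_m$ by its mean on each interval $[2\pi i,2\pi(i+1)]$, and apply Lemma 11(b) on these intervals. Then replace $N$ and $Y$ by their means on each cell $I$ of the grid of mesh $2\pi/Q$. By Poincaré's inequality, these steps change $N$ and $Y$ in $\mathcal L_2$ by at most $2\pi p|\mathcal M|^{1/2}$ and $2\pi(\max\mathcal M)/Q$, respectively. Our choice of $Q$ and $p$ makes both errors at most $\varepsilon$. Thus (16) persists, $N$ and $Y$ are constant on each cell, and
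$$\tfrac12\int\big(|N|^2+|Y|^2+|N^2+Y^2|\big)\ge1+\tfrac c2-O(\varepsilon). \tag{17}$$
Each single cell contributes at most $2|\mathcal M|/Q\le\varepsilon$ to the left side.

Each cell $I$ contains $Q$ periods of the carrier $e^{jQ^2t}$. Let $\xi_I$ be the normalized restriction of $\sin(Q^2t+\phi_I)$ to an interval $I'\subset I$ of $Q-1$ full periods that starts at a zero. Let $\eta_I$ be its normalized derivative. For the two approximants in (16), the summand in Lemma 10 equals
$$|I'|\Big[(\operatorname{Re}Ye^{-j\phi_I})^2+(\operatorname{Re}Ne^{-j\phi_I})^2\Big].$$
For the best $\phi_I$, this is $\frac12|I'|(|N|^2+|Y|^2+|N^2+Y^2|)$.

Discard the cell containing $T$. Cells outside $[0,T]$ contribute nothing for the actual signals $x,n$. By (16), (17) and Bessel's inequality,
$$\sum_{I\subset[0,T]}\big(\langle x,\xi_I\rangle^2+\langle n,\eta_I\rangle^2\big)\ge1+\tfrac c2-O(\sqrt\varepsilon).$$
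Lemma 10 bounds the same sum by $2-\|n\|^2\le1+6\varepsilon$. This is a contradiction for small $\varepsilon$. ∎

Static nonlinearities that vanish at zero and have slopes in $[0,1]$ belong to $\mathbf\Delta^{[0,1]}$ in the general case [3]. They are continuous, and they form well-posed loops with a strictly proper plant. Theorem 12 thus includes a continuous-time counterpart of the example in [9], while also covering dynamic and time-varying operators.

## 4 Extension to monotone uncertainty

For finite $b'>a$, write $\Delta_\star^{[a,b']}$ for the operator of Lemma 8.

**Theorem 13.** Let $0\le a<b=\infty$, in either case, and let Assumption A hold. Then
$$\sup_{a<b'<\infty}\big\|[G,\Delta_\star^{[a,b']}]\big\|=\Gamma=\gamma_{\rm ZF}.$$
In particular, (2) is necessary and sufficient for uniform stability of the well-posed loops over $\mathbf\Delta^{[a,\infty]}$, and also over its time-invariant members.

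*Proof.* If $(\bar x,\bar y)$ is formed with the slope $b'$, then $(1-a/b')x=\bar x+\bar y/b'$. Since $\langle(I-U)\bar y,\bar y\rangle\ge0$, it follows that $\mathbf\Delta^{[a,b']}\subset\mathbf\Delta^{[a,\infty]}$. By Lemmas 3 and 8(b), the supremum is at most $\Gamma$, and $\Gamma\le\gamma_{\rm ZF}$.

Suppose the supremum is at most $\gamma<\infty$. Then (14) holds for every finite $b'$. Fix $u$ and an admissible pair $(v,w)$. The pair $(x,y)$ determined by $x-y/b'=v$ and $y-ax=w$ converges in $\mathcal L_2$ to $(v,w+av)$ as $b'\to\infty$. Hence (14) holds for $b=\infty$. Theorem 2 gives $\gamma_{\rm ZF}\le\gamma$, as in the proof of Theorem 9. ∎

**Remark 14.** Uniformity cannot be dropped when $b=\infty$. For $a=0$ and $G=-1/(s+1)$, every well-posed loop is stable by the passivity theorem. Yet (2) fails, because $G(\infty)=0$.

**Remark 15.** The restriction to well-posed loops matters. For $a=0$ and $b=\infty$, condition (2) forces $G(\infty)<0$. The static map equal to $\operatorname{sign}x$ for $|x|\ge1$, and to zero otherwise, belongs to the class. With this map, (1) has no solution for $d_1=0$ and $d_2=1+|G(\infty)|/2$. Requiring well-posedness for every member would therefore exclude all plants that pass the test.

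## 5 Conclusion

Under Assumption A, the Zames–Falb multipliers give the exact worst-case gain over the well-posed loops formed with causal bounded operators that satisfy their defining inequalities. This closes the gap between the sufficient and the necessary statements in [1]. For finite slopes, one time-invariant operator is a worst case for all such plants. For slopes in $[0,1]$, exactness is lost once continuity is imposed. We have not characterized stability over the continuous or the static members of the class. Lemma 10 supplies an additional constraint that such a characterization could use.
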